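# A Short Convergence Proof for Highlighted Map Generation Based on the Worst Limit Point

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This article gives a short, self-contained proof of the convergence theorem of Yoshimura, Maruta, Fujimoto, Sato, and Kobayashi for highlighted map generation. Under boundedness, differentiability, and learning-rate conditions, the theorem states that the maps converge with probability 1 to an asymptotically stable equilibrium of the gradient flow, provided that they return infinitely often to a compact subset of its domain of attraction. The original proof invokes the Kushner–Clark theorem. We show instead that any other limit point would yield a limit point with a smaller objective value, and then consider the worst limit point. The original assumptions are retained, except that the derivative bound on the measurement model is imposed on the whole box containing the maps. This reading is implicit in the original proof, and an example shows that a bound at the iterates alone does not suffice.

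**INDEX TERMS** Highlighted map, Monte Carlo localization, reinforcement learning, stochastic approximation.

## I. INTRODUCTION

Monte Carlo localization (MCL) estimates the pose of a robot by weighting particles against a map and resampling them. Yoshimura *et al.* [1] improved its accuracy by adjusting the cell values of the map through reinforcement learning, and called the result a highlighted map. Their main theoretical result, Theorem 2 in [1], gives conditions under which this adjustment converges.

The proof in [1] has three layers. It first shows that the update is unbiased by expanding and matching two families of iterated integrals. It then establishes a continuity lemma and a maximal inequality for the noise. Finally, it obtains the convergence itself from Theorem 2.3.1 of Kushner and Clark [2].

Other routes to convergence have been widely studied. In [3], [4], the limit set of a stochastic approximation is described through chain recurrence. A non-escape argument under a Sard-type condition is given in [5]. Direct martingale proofs are available for a locally Hölder continuous gradient [6], and for a Lipschitz drift with a global Lyapunov function [7]. The additional conditions of [5]–[7] are not assumed in [1], where the gradient is merely continuous.

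In this article, we use the fact that the update is a gradient ascent. The argument consists of two observations.

1) Every limit point of the maps lies on a gradient trajectory that starts at a limit point at least one time unit earlier and tends to the attracting equilibrium.
2) The objective function increases along this trajectory. Hence, the limit point with the smallest objective value is the equilibrium, and there can be no other.

Note that the individual tools are classical. Interpolating the iterates and extracting a limit trajectory is the ordinary differential equation method [2], [8], and last-visit times are familiar from its excursion arguments. Extreme values of a Lyapunov function on a limit set are used in [4, Proposition 6.4] and [5, Proposition 3.5]. The gradient formula is the likelihood-ratio identity [9], [10], which was applied to resampling in, e.g., [11], [12]. What we offer is their combination in 1) and 2), which we have not seen elsewhere.

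The contributions are as follows:

- The convergence theorem is proved with one limit trajectory, without citing any stochastic approximation theorem or any result of [1].
- Unbiasedness and continuity of the gradient are obtained together by differentiating one formula.
- The derivative bound (A3) is shown to be insufficient if it holds only at the iterates. We impose it on the box containing them and strengthen no other condition.

Section II describes the method, Section III states the theorems and proves convergence, and Section IV compares the proof with existing ones. Section V concludes. The appendices contain the gradient calculation and the example concerning (A3).

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\nabla$ for the vector of partial derivatives with respect to the map. A box is a product of compact intervals of positive length, and derivatives on its boundary may be taken from inside. All model functions are measurable. Besides dominated convergence, we use two textbook facts:

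- A martingale bounded in $L^2$ converges with probability 1.
- A uniformly bounded sequence of functions $[0,\infty)\to\mathbb R^M$ with a common Lipschitz constant has a subsequence converging uniformly on bounded intervals (Arzelà–Ascoli).

## II. PROBLEM FORMULATION

This section recalls the setting of [1].

### A. MONTE CARLO LOCALIZATION

A map is a vector $m=(m^{(1)},\dots,m^{(M)})^\top\in\mathbb R^M$. The initial set $\chi_0$ of $N$ particles, the controls $u_{1:T}$, the measurements $z_{1:T}$, and the true poses $x_{1:T}$ are fixed. A run of MCL repeats the following for $t=1,\dots,T$.

1) A random motion model, which does not depend on $m$, moves the particles of $\chi_{t-1}$ to $s_t=(s_t^{(1)},\dots,s_t^{(N)})$.
2) The measurement model $g\ge0$ assigns the weights $w_t^{(i)}:=g(z_t,s_t^{(i)},m)$. Their sum is denoted by $W_t$.
3) The set $\chi_t$ is formed from $a_t^{(i)}$ copies of each $s_t^{(i)}$. The vector $a_t$ of these counts, whose sum is $N$, is drawn with probability

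$$
\pi(a_t,s_t,m):=N!\prod_{i=1}^N\frac{(w_t^{(i)}/W_t)^{a_t^{(i)}}}{a_t^{(i)}!}.\tag{1}
$$

The reward is $r_t:=\rho(x_t,\chi_t)$ for a given function $\rho$. With $E_m$ denoting the expectation over a run with the map $m$, the objective function is

$$
\bar J(m):=E_m\sum_{t=1}^T r_t.\tag{2}
$$

### B. METHOD OF GENERATING HIGHLIGHTED MAP

During a run, the method computes the characteristic eligibility

$$
e_t:=\nabla\ln\pi(a_t,s_t,m)=\sum_{i=1}^N\left(a_t^{(i)}-\frac{Nw_t^{(i)}}{W_t}\right)\frac{\nabla w_t^{(i)}}{w_t^{(i)}}\tag{3}
$$

and, for a fixed baseline $b\in\mathbb R$,

$$
v_t:=\sum_{j=1}^t e_j,\qquad V_T:=\sum_{t=1}^T(r_t-b)v_t.\tag{4}
$$

Starting from $m(0)$, it updates the map by

$$
m(k+1)=m(k)+\eta(k)V_T(k),\tag{5}
$$

where $\eta(k)$ is a prescribed learning rate and $V_T(k)$ comes from a run with the map $m(k)$ and fresh random numbers.

## III. THEORETICAL ANALYSIS

Let $\mathbb X$ be a bounded set of poses, let $\mathbb M\subset\mathbb R^M$ be a box, and let $\delta_1,\delta_2,\delta_3$ be positive constants. Conditions involving $t$ are required for every $t\in\{1,\dots,T\}$, and are numbered as in [1].

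### A. GRADIENT OF OBJECTIVE FUNCTION

The first theorem identifies the mean of the update.

**Theorem 1:** Let $m\in\mathbb M$, and assume the following.

(A1) In a run with the map $m$, all particles $s_t^{(i)}$ lie in $\mathbb X$ with probability 1.

(A2) $g(z_t,x,m)\ge\delta_1$ for all $x\in\mathbb X$.

(A3) For all $x\in\mathbb X$, $\nabla g(z_t,x,\cdot)$ exists and satisfies $\|\nabla g(z_t,x,\cdot)\|_\infty\le\delta_2$ on $\mathbb M$.

(A4) $|\rho(x_t,\chi)|\le\delta_3$ for all $\chi\in\mathbb X^N$.

Put $\varepsilon:=\delta_1/(2M\delta_2)$ and $C:=4\sqrt M\,NT^2(\delta_3+|b|)\delta_2/\delta_1$. Then, for a run with any map $m'$ in $\mathbb U:=\{m'\in\mathbb M\mid\|m'-m\|_\infty\le\varepsilon\}$,

$$
E_{m'}V_T=\nabla\bar J(m'),\qquad \|V_T\|\le C\ \text{ with probability 1}.\tag{6}
$$

If (A6) below also holds, then $\nabla\bar J$ is continuous on $\mathbb U$.

*Proof:* The calculation is given in Appendix A. ∎

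### B. CONVERGENCE

Consider the gradient flow

$$
\dot y(\tau)=\nabla\bar J(y(\tau)).\tag{7}
$$

The domain of attraction $\mathbb D(m^*)$ of an equilibrium $m^*$ consists of the initial values from which every solution on $[0,\infty)$ tends to $m^*$. This covers the definition in [1], which presupposes unique solutions. If $m^*$ is asymptotically stable, then $\mathbb D(m^*)$ contains a closed ball $\mathbb B$ of positive radius centered at $m^*$. We use no other consequence of asymptotic stability.

**Theorem 2:** Let $m^*$ be an asymptotically stable equilibrium of (7). For the method (5), assume (A3), (A4), that (A1) and (A2) hold at every $m(k)$, and the following. Conditions on the random sequence $m(k)$ are understood with probability 1.

(A5) $m(k)\in\mathbb M$ for all $k$.

(A6) For all $x\in\mathbb X$, $\nabla g(z_t,x,\cdot)$ is continuous on $\mathbb M$.

(A7) $\eta(k)\ge0$, $\sum_k\eta(k)=\infty$, and $\sum_k\eta(k)^2<\infty$.

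(A8) Some compact set $\mathbb D\subset\mathbb D(m^*)$ contains $m(k)$ for infinitely many $k$.

Then $m(k)\to m^*$ with probability 1.

*Proof:* *Step 1 (removing the noise).* By (6), the vectors $\xi(k):=V_T(k)-\nabla\bar J(m(k))$ are martingale differences of norm at most $2C$. By (A7), the partial sums of $\sum_k\eta(k)\xi(k)$ are bounded in $L^2$, so the series converges with probability 1. Fix a sample path on which it converges and the assumptions hold.

The set $\mathbb L$ of limit points of $m(k)$ is nonempty and compact by (A5), and it suffices to show that $\mathbb L=\{m^*\}$. Since $\varepsilon$ in Theorem 1 does not depend on $k$, the function $\bar J$ is continuously differentiable on a neighborhood of $\mathbb L$ in $\mathbb M$.

Let $\tau_k:=\sum_{j<k}\eta(j)$, and put $\bar m(\tau):=m(k)$ for $\tau_k\le\tau<\tau_{k+1}$. We have $\bar m(\tau_k)=m(k)$ for all $k$, because a step with $\eta(k)=0$ leaves the map unchanged. The curve

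$$
Y(\tau):=m(0)+\sum_{j=0}^\infty\eta(j)\xi(j)+\int_0^\tau\nabla\bar J(\bar m(\tau'))\,d\tau'
$$

is $C$-Lipschitz. For $\tau_k\le\tau<\tau_{k+1}$, (5) gives

$$
Y(\tau)-\bar m(\tau)=(\tau-\tau_k)\nabla\bar J(m(k))+\sum_{j\ge k}\eta(j)\xi(j),\tag{8}
$$

which tends to $0$ as $\tau\to\infty$. In particular, $Y$ is bounded.

*Step 2 (tracing a limit point back).* Let $\mathbb K:=\mathbb D\cup\mathbb B$, a compact subset of $\mathbb D(m^*)$. We claim that, for every $p\in\mathbb L$, there is a solution $y:[0,\infty)\to\mathbb L$ of (7) such that

$$
y(0)\in\mathbb K,\qquad y(\sigma)=p\ \text{ for some }\sigma\ge1.\tag{9}
$$

Take $\beta_n\to\infty$ with $\bar m(\beta_n)\to p$, and call $\tau$ a visit if $\bar m(\tau)\in\mathbb K$. For large $n$, choose a visit $\alpha_n\le\beta_n-1$ within distance 1 of the supremum of all such visits. Then $\alpha_n\to\infty$ by (A8), and

$$
\text{there is no visit in }(\alpha_n+1,\ \beta_n-1].\tag{10}
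$$

By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $Y(\alpha_n+\cdot)$ converges to a continuous curve $y$, uniformly on bounded intervals. By (8), so does $\bar m(\alpha_n+\cdot)$. Hence, $y$ takes values in $\mathbb L$ and $y(0)\in\mathbb K$. Letting $n\to\infty$ in

$$
Y(\alpha_n+\tau)-Y(\alpha_n)=\int_0^\tau\nabla\bar J(\bar m(\alpha_n+\tau'))\,d\tau'
$$

shows that $y$ solves (7). It therefore tends to $m^*$, and in particular $m^*\in\mathbb L$.

Fix $\theta>1$ with $y(\theta)$ in the interior of $\mathbb B$. For large $n$, the time $\alpha_n+\theta$ is a visit, so (10) gives $1\le\beta_n-\alpha_n<\theta+1$. Any limit point $\sigma$ of $\beta_n-\alpha_n$ satisfies (9), by uniform convergence on $[0,\theta+1]$.

*Step 3 (the worst limit point).* Let $p\in\mathbb L\setminus\{m^*\}$, and take $y$ as in (9). This solution is not constant on $[\sigma,\infty)$, since it goes from $p$ to $m^*$. Nor is it constant on $[0,\sigma]$, since $p$ would then be an equilibrium in $\mathbb D(m^*)$ other than $m^*$. Because $\frac{d}{d\tau}\bar J(y)=\|\dot y\|^2$, we obtain

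$$
\bar J(y(0))<\bar J(p)<\bar J(m^*).\tag{11}
$$

Suppose that $\mathbb L\ne\{m^*\}$. By the second inequality, the minimum of $\bar J$ on $\mathbb L$ is attained at some $p\ne m^*$. The first inequality for this $p$ contradicts minimality, because $y(0)\in\mathbb L$. ∎

### C. REMARKS ON THE CONDITIONS

The only condition strengthened relative to the wording of [1] is (A3). There, the derivative bound is written at $m(k)$ and required for all $k$, whereas we require it on the box $\mathbb M$, whose sides have positive length. The proof in [1] implicitly needs a bound away from the iterates, since it differentiates under an integral and asserts the continuity of $\nabla\bar J$ on all of $\mathbb M$. Appendix B shows that both theorems are false with the bound at the iterates alone.

This reading loses no case in which the argument of [1] is valid. The proof of Theorem 2 uses (A3) away from the iterates only to obtain unbiasedness and continuous differentiability, which that argument also needs. Moreover, for the likelihood field model of [1], $g$ is a product of a bounded number of factors $\kappa_2m^{(\mu)}+\kappa_3$ with constants $\kappa_2,\kappa_3$, so (A3) holds on every box.

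## IV. COMPARISON WITH EXISTING PROOFS

Table 1 shows what replaces each part of the original proof.

**TABLE 1.** Parts of the two proofs.

| Task | Proof in [1] | This article |
|---|---|---|
| Unbiasedness | Expansion and matching of iterated integrals | Differentiation of (12) |
| Baseline | Separate terms $E(e_t)$ | Constant $Tb$ in (12) |
| Continuity of the gradient | Separate lemma | Read off from (13) |
| Noise | Maximal inequality and tail estimate | Convergence of one series |
| Convergence | Kushner–Clark theorem, cited | Steps 2 and 3 |

The main saving is in the last row. The usual proof of the Kushner–Clark theorem first extracts a limit trajectory to show that the iterates approach $m^*$ infinitely often. It then uses Lyapunov stability to choose nested neighborhoods, and extracts a further limit trajectory to exclude excursions between them. The route of [3], [4] first proves that the limit set is chain recurrent and then uses the theory of attractors. The argument of [5] starts from the best limiting value of the objective and must show that the iterates cannot escape from that level.

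Starting from the worst value removes the need for a non-escape argument. The single construction in Step 2 suffices, and no nested neighborhoods, uniform attraction estimates, or chains are needed. This saving relies on the gradient structure of (7), whereas [2]–[4] also treat other vector fields.

## V. CONCLUSION

This article proved the convergence theorem for highlighted map generation under (A1)–(A8), with the derivative bound (A3) imposed on the box containing the maps. One differentiation shows that the method is a stochastic gradient ascent with bounded noise. Tracing the worst limit point back to a late visit to a compact part of the domain of attraction then shows that the equilibrium is the only limit point.

## APPENDIX A
## PROOF OF THEOREM 1

Let $\omega$ collect the random numbers used by the motion model in one run. Its distribution does not depend on the map. Once $\omega$ and $a_{1:t}$ are fixed, $s_1,\dots,s_t$ and $r_t$ are determined without reference to the map.

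For almost every $\omega$, every sequence of counts keeps all particles in $\mathbb X$. Indeed, by (A2), the counts preceding a first exit have positive conditional probability under the map $m$. A set of exceptional $\omega$ of positive probability would thus contradict (A1).

For $m'\in\mathbb U$, the mean value theorem, (A2), and (A3) show that every weight is at least $\delta_1-M\delta_2\varepsilon=\delta_1/2$. Hence, (3) gives $\|e_t\|_\infty\le4N\delta_2/\delta_1$, and (4) and (A4) give $\|V_T\|\le C$.

Given $\omega$, the probability of $a_{1:t}$ is $P_t(m'):=\prod_{j=1}^t\pi(a_j,s_j,m')$. Therefore,

$$
\bar J(m')-Tb=E_\omega\sum_{t=1}^T\sum_{a_{1:t}}(r_t-b)P_t(m').\tag{12}
$$

The sums are finite, $r_t$ is bounded, and $\nabla P_t=P_tv_t$ is bounded uniformly in $\omega$ and $m'\in\mathbb U$. By dominated convergence, we may differentiate under the expectation:

$$
\nabla\bar J(m')=E_\omega\sum_{t=1}^T\sum_{a_{1:t}}(r_t-b)\,v_t\,P_t(m')=E_{m'}V_T.\tag{13}
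$$

Under (A6), each summand in (13) is continuous in $m'$, so the same bound gives the continuity of $\nabla\bar J$. ∎

## APPENDIX B
## EXAMPLE CONCERNING CONDITION (A3)

This example, which is not used in the proofs, shows that (A3) cannot be restricted to the iterates.

Let $M=T=1$, $N=2$, $\mathbb X=[0,1]$, $\mathbb M=[-2,2]$, $m(0)=0$, and $\eta(k)=1/(k+1)$. Let $\chi_0=\{0,1\}$, and let the motion model multiply each state by a uniform random number in $(0,1)$. The moved particles are then $0$ and a uniform variable $U$. Define $g:=q/(1-q)$, where $q(0,m):=1/2$ and

$$
q(x,m):=\frac12+\frac{\sin m}{5}\cdot\frac{|m|(1+|m|)}{(x+|m|)^2},\qquad 0<x\le1.
$$

Since $|q-1/2|\le2/5$, we have $1/9\le g\le9$. For each $x$, the function $g$ is continuously differentiable in $m$, and its derivative vanishes at $m=0$. Thus, $V_T(k)=0$ and $m(k)=0$ for all $k$, and the derivative bound holds at every iterate.

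Let $\rho$ be the fraction of nonzero particles. Each resampling draw selects $U$ with probability $q(U,m)$, so

$$
\bar J(m)=\int_0^1q(x,m)\,dx=\frac12+\frac{\sin m}{5}.
$$

The equilibrium $m^*=\pi/2$ of (7) is asymptotically stable, and its domain of attraction contains $\mathbb D=\{0\}$. Hence, (A1), (A2), and (A4)–(A8) all hold. Nevertheless, $E_0V_T=0\ne1/5=\nabla\bar J(0)$, and $m(k)$ does not converge to $m^*$.
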